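\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Sharp Worst-Case Constant for the Smallest Eigenvalue of ReLU NTK Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be the infinite-width ReLU derivative Gram matrix of $n$ unit vectors in $\R^d$ with projective separation $\Delta_\pm$. Song proved that $\lambda_{\min}(H)\ge\Delta_\pm/(70\sqrt{\log n})$ and that the order of this bound is optimal. We determine the exact asymptotics of the worst case. Uniformly over all dimensions and data sets,
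$
\lambda_{\min}(H)\ge(1-o(1))\Delta_\pm/(2\pi\sqrt{\log n}),
$
and the constant $1/(2\pi)$ is best possible whenever $d/\log n\to\infty$. For all $n,d\ge2$, the worst-case value of $\lambda_{\min}(H)/\Delta_\pm$ has order $1/\sqrt{\min\{d,\log n\}}$. The proof also gives the sharp dimension-free constant for Euclidean distance matrices.
\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of Jacot, Gabriel, and Hongler~\cite{jgh18} assigns to two inputs the inner product of the parameter gradients of a network at those inputs. Its Gram matrix on the training set drives the linearized training dynamics, and the smallest eigenvalue of that matrix sets the rate in convergence proofs for gradient descent~\cite{dzps19}.

Take a two-layer ReLU network with Gaussian hidden weights, and train only those weights. On unit vectors $x_1,\ldots,x_n\in\R^d$, the Gram matrix converges with growing width to
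\[
H_{ij}:=\E_{w\sim\mathcal N(0,I_d)}\bigl[x_i^\top x_j\,\mathbf 1\{w^\top x_i\ge0\}\,\mathbf 1\{w^\top x_j\ge0\}\bigr].
\]
This matrix can degenerate when inputs are almost equal or almost opposite, so it is compared with the projective separation
\[
\Delta_\pm:=\min_{i\ne j}\min\{\|x_i-x_j\|,\|x_i+x_j\|\}.
\]
Let $\Lambda(n,d)$ be the infimum of $\lambda_{\min}(H)/\Delta_\pm$ over all collections of $n$ unit vectors in $\R^d$ with $\Delta_\pm>0$. We study the following question.
\begin{center}
{\it What is the asymptotic value of $\Lambda(n,d)$, including its leading constant?}
\end{center}

Oymak and Soltanolkotabi~\cite{os20} showed that $\Lambda(n,d)\ge1/(100n^2)$. Panigrahi, Shetty, and Goyal~\cite{psg20} and Karhadkar, Murray, and Mont\'ufar~\cite{kmm24} obtained bounds with a better dependence on $n$ but a higher power of the separation. Liu, Mao, and Xu~\cite{lmx25} bounded $\Lambda(n,d)$ below by a positive function of $d$. The closest work is that of Song~\cite{son26}, who proved
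\[
\lambda_{\min}(H)\ge\frac{\Delta_\pm}{70\sqrt{\log n}}
\]
by applying Gershgorin's theorem to high Hadamard powers of the data Gram matrix. He also used binary codes to match this order, up to an unspecified constant, for certain pairs with $n=2^{\Theta(d)}$. Becchetti, Russo, and Skorupinski~\cite{brs26} extended the Gershgorin argument to the feature covariances of homogeneous activations. For Euclidean distance matrices, bounds in terms of the separation and the dimension go back to Ball~\cite{bal92} and to Narcowich and Ward~\cite{nw91}.

We show that the dimension-free constant is $1/(2\pi)$. The problem reduces to Gaussian matrices $(e^{-t\|y_i-y_j\|^2})_{ij}$ on points at mutual distance at least $1$, integrated against $t^{-3/2}dt$. Diagonal dominance is guaranteed only for $t$ beyond about $\log n$, and this misses the constant by a factor $\sqrt\pi$. We prove that the relevant threshold is $t=(\log n)/\pi$.

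For the lower bound, we group the coordinates of a test vector by size. Consider the group of coordinates of size about $N^{-1/2}$. An entropy inequality makes its Gaussian features almost distinguishable at $t=(\log N)/(2\pi)$, and we use this twice through a tensor square. A harmonic measure estimate then removes the interaction with the other points after a further time $\log(n/N)/\pi$. The total is $(\log n)/\pi$ for every $N$. The matching examples use no codes. They are stars, with one central point and $n-1$ points in orthogonal directions at random distances from it.

\begin{theorem}[combination of Lemmas~\ref{lem:lower}, \ref{lem:upper}, and~\ref{lem:dimension}]
\label{thm:main}
In the following statements, $o(1)$ depends only on $n$ and tends to $0$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] In every dimension, every collection of $n$ unit vectors satisfies
\[
\lambda_{\min}(H)\ge(1-o(1))\frac{\Delta_\pm}{2\pi\sqrt{\log n}}.
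\]
\item[(b)] For every large $n$ and every $0<\Delta\le1$, there are $n$ unit vectors with $\Delta_\pm=\Delta$ and
\[
\lambda_{\min}(H)\le\Bigl(1+\frac{\Delta^2}4+o(1)\Bigr)\frac{\Delta}{2\pi\sqrt{\log n}}.
\]
\item[(c)] If $n\to\infty$ and $d/\log n\to\infty$, then $\sqrt{\log n}\,\Lambda(n,d)\to1/(2\pi)$. For all $n,d\ge2$, we have $\Lambda(n,d)=\Theta(1/\sqrt{\min\{d,\log n\}})$ with universal constants.
\end{enumerate}
\end{theorem}

\section{Proofs of the Sharp Eigenvalue Bounds}

Logarithms are natural, $A\circ B$ is the entrywise product, $[A,B]:=AB-BA$, and real matrices carry the Frobenius inner product. Put $G_{ij}:=x_i^\top x_j$. As in~\cite{son26}, the formula $H_{ij}=G_{ij}(\pi-\arccos G_{ij})/(2\pi)$ and the arcsine series give
\begin{equation}\label{eq:series}
H=\sum_{r\ge1}q_rG^{\circ r},\qquad q_1=\frac14,\qquad q_{2k+2}=\frac{\binom{2k}{k}}{2\pi\,4^k(2k+1)}\quad(k\ge0),
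\end{equation}
where all other $q_r$ vanish. Each $G^{\circ r}$ is positive semidefinite by the Schur product theorem. By Stirling's formula, as $r,u\to\infty$,
\begin{equation}\label{eq:tail}
q_r\sim\frac1{2\pi}\sqrt{\frac2\pi}\,r^{-3/2}\quad(r\text{ even}),\qquad
\sum_{r>u}q_r\sim\frac1{2\pi}\sqrt{\frac2{\pi u}}.
\end{equation}

Call a finite set $Y=\{y_i\}$ in a Euclidean space \emph{separated} if its pairwise distances are at least $1$. For any finite $Y$ and real vector $z$, define
\[
(K_t)_{ij}:=e^{-t\|y_i-y_j\|^2},\qquad f_z(t):=z^\top K_tz,\qquad Q_Y(z):=-\sum_{i,j}z_iz_j\|y_i-y_j\|.
\]
The matrix $K_t$ is positive definite for $t>0$. Since $\int_0^\infty(1-e^{-tr^2})t^{-3/2}dt=2\sqrt\pi\,r$ for $r\ge0$,
\begin{equation}\label{eq:mixture}
Q_Y(z)=\frac1{2\sqrt\pi}\int_0^\infty f_z(t)\,t^{-3/2}dt\ge0\qquad\text{whenever }\sum_iz_i=0.
\end{equation}
Let $\gamma(Y)$ be the minimum of $Q_Y(z)$ over unit vectors $z$ with zero sum. Lemmas~\ref{lem:euclid} and~\ref{lem:upper} below show that
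\[
\inf\{\gamma(Y):Y\text{ separated},\ |Y|=n\}=\frac{1+o(1)}{\sqrt{\log n}}.
\]
We start with the random projection method of Johnson and Lindenstrauss~\cite{jl84}.

\begin{lemma}[Dimension reduction]
\label{lem:jl}
Let $n\ge2$, $0<\varepsilon\le1/2$, and $D\ge12\varepsilon^{-2}\log n$. For every separated set $Y$ of $n$ points, there is a separated set $Y'\subset\R^D$ of $n$ points with
\[
(1-1/n)\sqrt{1-\varepsilon}\;\gamma(Y')\le\gamma(Y).
\]
\end{lemma}

\begin{proof}
Let $z$ attain $\gamma(Y)$, and let $\Pi$ have $D$ rows of independent $\mathcal N(0,1/D)$ entries. We have $\E\|\Pi y\|=c_D\|y\|$ with $c_D\le1$, so $\E Q_{\Pi Y}(z)\le\gamma(Y)$. The bound $\Pr[\chi_D^2\le(1-\varepsilon)D]\le e^{-\varepsilon^2D/4}\le n^{-3}$ shows that $Y':=\Pi Y/\sqrt{1-\varepsilon}$ consists of $n$ separated points with probability at least $1-1/n$. Since $Q_{\Pi Y}(z)$ is always nonnegative, some $\Pi$ in this event has $(1-1/n)Q_{\Pi Y}(z)\le\gamma(Y)$.
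\end{proof}

The next two lemmas prove the entropy inequality. The plan is to write an entropy as an integral of Fisher information and to compare that information at different times. This is Stam's method, which K\"onig and Smith~\cite{ks14} carried over to quantum entropy. We need a comparison for a one-parameter family of Fisher informations.

Fix $N$ distinct points $y_i$, a real diagonal matrix $X=\diag(x)$, and $0<\theta<1$. For $t>0$ and real $N\times N$ matrices $F$, set
\[
\mathcal Q_t(F):=\theta\tr(F^\top K_tF)+(1-\theta)\tr(FK_tF^\top),\qquad
\mathcal I_{X,\theta}(t):=\max_F\bigl\{2\langle F,[X,K_t]\rangle-\mathcal Q_t(F)\bigr\}.
\]
If $\lambda_a$ are the eigenvalues of $K_t$ and hats denote entries in a real orthonormal eigenbasis, then
\begin{equation}\label{eq:fisher}
\mathcal Q_t(F)=\sum_{a,b}\hat F_{ab}^2\bigl(\theta\lambda_a+(1-\theta)\lambda_b\bigr),\qquad
\mathcal I_{X,\theta}(t)=\sum_{a,b}\hat X_{ab}^2\frac{(\lambda_a-\lambda_b)^2}{\theta\lambda_a+(1-\theta)\lambda_b}.
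\end{equation}

\begin{lemma}[Comparison of Fisher informations]
\label{lem:fisher}
Let $0<s\le T$, and take eigenvalues and hats with respect to $K_T$. Put $m_{ab}:=(\lambda_a+\lambda_b)/2$ and $\xi_{ab}:=(\lambda_a-\lambda_b)^2/(\lambda_a\lambda_b)$. Then
\[
\mathcal I_{X,\theta}(s)\ge\sum_{a,b}m_{ab}\hat X_{ab}^2\,\frac{\xi_{ab}}{s/T+\theta(1-\theta)\xi_{ab}}.
\]
\end{lemma}

\begin{proof}
Write $\eta:=s/T$ and $\tau:=\theta(1-\theta)$. Fix $i$, let $g_t$ be the $i$th column of $K_t$, and put $C_t:=K_t-g_tg_t^\top$. The $i$th row and column of $C_t$ vanish, and
\[
(C_t)_{jk}=(g_t)_j(g_t)_k\sum_{r\ge1}\frac{(2t)^r}{r!}\langle y_j-y_i,y_k-y_i\rangle^r.
\]
We have $g_{T-s}\circ g_s=g_T$ and $s^r\le\eta T^r$ for $r\ge1$. Hence the Schur product theorem gives $\diag(g_{T-s})C_s\diag(g_{T-s})\preceq\eta C_T$. Let $v\in\R^N$ and $c_i\in\R$, and put $v':=v\circ g_{T-s}-c_ie_i$. Splitting $K_s=C_s+g_sg_s^\top$, we obtain
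\begin{equation}\label{eq:row}
v'^\top K_sv'\le\eta\bigl(v^\top K_Tv-\langle v,g_T\rangle^2\bigr)+\bigl(\langle v,g_T\rangle-c_i\bigr)^2.
\end{equation}

Given $F$, let $p$ and $p'$ be the vectors of row sums and column sums of $F\circ K_T$. Define
\[
h:=p-p',\qquad c:=(1-\theta)p+\theta p',\qquad F':=F\circ K_{T-s}-\diag(c).
\]
For every $Z=\diag(\zeta)$,
\begin{equation}\label{eq:linear}
\langle F',[Z,K_s]\rangle=\langle F,[Z,K_T]\rangle=\langle\zeta,h\rangle.
\end{equation}
Apply \eqref{eq:row} to the $i$th row of $F$ with weight $1-\theta$ and to the $i$th column with weight $\theta$, and sum over $i$. Since $(1-\theta)\|p-c\|^2+\theta\|p'-c\|^2=\tau\|h\|^2\le(1-\theta)\|p\|^2+\theta\|p'\|^2$, we get $\mathcal Q_s(F')\le\eta\mathcal Q_T(F)+(1-\eta)\tau\|h\|^2$. Therefore
\begin{equation}\label{eq:test}
\mathcal I_{X,\theta}(s)\ge2\langle x,h\rangle-\eta\mathcal Q_T(F)-(1-\eta)\tau\|h\|^2.
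\end{equation}

Now choose $F$ by
\[
u_{ab}:=\frac{\xi_{ab}}{1+\tau\xi_{ab}},\qquad k_{ab}:=\frac1{\eta+(1-\eta)\tau u_{ab}},\qquad
\hat F_{ab}:=\frac{(\lambda_b-\lambda_a)k_{ab}\hat X_{ab}}{\theta\lambda_a+(1-\theta)\lambda_b}.
\]
The average of $(\lambda_a-\lambda_b)^2/(\theta\lambda_a+(1-\theta)\lambda_b)$ over the two orderings of $a,b$ is $m_{ab}u_{ab}$. Thus \eqref{eq:fisher} and \eqref{eq:linear} give
\[
\mathcal Q_T(F)=\sum_{a,b}m_{ab}\hat X_{ab}^2u_{ab}k_{ab}^2,\qquad
\langle\zeta,h\rangle=\sum_{a,b}m_{ab}\hat Z_{ab}\hat X_{ab}u_{ab}k_{ab}.
\]
Because $\sum_{a,b}m_{ab}\hat Z_{ab}^2=\tr(Z^2K_T)=\|\zeta\|^2$, the second identity and Cauchy--Schwarz yield $\|h\|^2\le\sum_{a,b}m_{ab}\hat X_{ab}^2u_{ab}^2k_{ab}^2$. Substituting in \eqref{eq:test}, we find $\mathcal I_{X,\theta}(s)\ge\sum_{a,b}m_{ab}\hat X_{ab}^2u_{ab}k_{ab}$. Finally, $u_{ab}k_{ab}=\xi_{ab}/(\eta+\tau\xi_{ab})$.
\end{proof}

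\begin{lemma}[Entropy inequality]
\label{lem:entropy}
For any $N$ distinct points in a Euclidean space and any $T>0$,
\[
T\sum_{i,j}\|y_i-y_j\|^2\,(K_T^{1/2})_{ij}^2\le\frac5{32}\,N\log N,
\]
where $K_T^{1/2}$ is the positive definite square root.
\end{lemma}

\begin{proof}
Let $X_\ell$ be the diagonal matrix of the $\ell$th coordinates of the points. Then $\frac d{ds}K_s=-\sum_\ell[X_\ell,[X_\ell,K_s]]$, which has trace zero. Hence
\[
-\frac d{ds}\tr(K_s\log K_s)=\sum_\ell\bigl\langle[X_\ell,K_s],[X_\ell,\log K_s]\bigr\rangle=\sum_\ell\int_0^1\mathcal I_{X_\ell,\theta}(s)\,d\theta.
\]
The last step uses \eqref{eq:fisher} and $\int_0^1\frac{\lambda-\lambda'}{\theta\lambda+(1-\theta)\lambda'}d\theta=\log\lambda-\log\lambda'$. As $s\to0$, the matrix $K_s$ tends to the all-ones matrix, so $\tr(K_s\log K_s)\to N\log N$. Also $\tr(K_T\log K_T)\ge\tr(K_T-I)=0$. Integrate over $0<s\le T$ and apply Lemma~\ref{lem:fisher}. In its notation, with $w_{ab}:=\sum_\ell(\hat X_\ell)_{ab}^2$, this gives
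\[
N\log N\ge T\sum_{a,b}w_{ab}m_{ab}W(\xi_{ab}),\qquad
W(\xi):=\xi\int_0^1\log\Bigl(1+\frac1{\theta(1-\theta)\xi}\Bigr)d\theta,
\]
where $W(0):=0$. On the other hand,
\[
\sum_{i,j}\|y_i-y_j\|^2(K_T^{1/2})_{ij}^2=\sum_\ell\|[X_\ell,K_T^{1/2}]\|_F^2=\sum_{a,b}w_{ab}\bigl(\sqrt{\lambda_a}-\sqrt{\lambda_b}\bigr)^2.
\]
It remains to show that $m_{ab}W(\xi_{ab})\ge6.4(\sqrt{\lambda_a}-\sqrt{\lambda_b})^2$.

By symmetry and homogeneity, take $\lambda_a=1$ and $\lambda_b=q^2$ with $0<q<1$. Then $\xi_{ab}=(1-q^2)^2/q^2$. With $\beta:=(1+q^2)/(1-q^2)$ and $v=|2\theta-1|$, the integral in $W(\xi_{ab})$ equals
\[
\int_0^1\log\frac{\beta^2-v^2}{1-v^2}\,dv=-2\log(1-q^2)+\frac{4q^2}{1-q^2}\log\frac1q.
\]
Using $-\log(1-q^2)\ge q^2$, we obtain
\begin{equation}\label{eq:scalar}
\frac{m_{ab}W(\xi_{ab})}{(1-q)^2}\ge(1+q^2)\bigl((1+q)^2+\psi(q)\bigr),\qquad\psi(q):=2\,\frac{1+q}{1-q}\log\frac1q.
\end{equation}
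The function $\psi(q)=4\sum_{k\ge0}\frac1{2k+1}(\frac{1-q}{1+q})^{2k}$ is convex on $(0,1)$. Its tangent at $q=1/5$ gives
\[
\psi(q)\ge3+\tfrac74\log5-\bigl(15-\tfrac{25}4\log5\bigr)q\ge5.8-5q.
\]
So the ratio in \eqref{eq:scalar} is at least
\[
(1+q^2)(6.8-3q+q^2)\ge6.8-3q+5.8q^2\ge6.8-\frac9{23.2}>6.4.\qedhere
\]
\end{proof}

We use only that $5/32<1/(2\pi)$. Let $\mathsf g$ be the standard Gaussian density on $\R^D$, and let $\mathcal H$ be the complex space $L^2(\mathsf g)$, with inner product linear in the first argument. The unit vectors
\[
\phi_t(y)(\omega):=e^{\ii\sqrt{2t}\,\omega^\top y}\qquad\text{satisfy}\qquad\langle\phi_t(y),\phi_t(y')\rangle=e^{-t\|y-y'\|^2}.
\]
A finite family $(v_i)$ has \emph{Bessel bound} $B$ if its Gram matrix is at most $BI$. Equivalently, $\sum_i|\langle v_i,u\rangle|^2\le B\|u\|^2$ for all $u$. Bessel bounds add under unions and are preserved by contractions. By the Schur product theorem, if $(v_i)$ has Bessel bound $B$, then $(v_i\otimes v_i')$ has Bessel bound $B\max_i\|v_i'\|^2$.

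The next proof begins with the pretty good measurement of Hausladen and Wootters~\cite{hw94}. Alrabiah and Guruswami~\cite{ag26} bound the rates of codes by comparing the mean error of this measurement with the minimum distance. We make the same comparison, with Lemma~\ref{lem:entropy} supplying the error estimate.

\begin{lemma}[Approximation with a small Bessel bound]
\label{lem:bessel}
For all $\varepsilon,\beta>0$ there is a constant $C=C(\varepsilon,\beta)$ with the following property. Let $y_1,\ldots,y_N\in\R^D$ be separated, and let $t>0$ satisfy $t\ge(\log N)/(2\pi)$. Then there are $v_1,\ldots,v_N\in\mathcal H$ with
\[
\langle v_i,\phi_t(y_i)\rangle=1,\qquad\|v_i\|\le1+\varepsilon,
\]
and Bessel bound $Ce^{\beta D}(1+\log N)$.
\end{lemma}

\begin{proof}
Write $\phi_i:=\phi_t(y_i)$. Take any nonempty subset of $N'$ points, with Gaussian matrix $K$ at time $t$. The vectors $u_i:=\sum_j(K^{-1/2})_{ij}\phi_j$ are orthonormal, and $\langle u_i,\phi_i\rangle=(K^{1/2})_{ii}\in(0,1]$. The squared entries of $K^{1/2}$ sum to $N'$. By Lemma~\ref{lem:entropy} and separation, the off-diagonal ones contribute at most $(5\pi/16)N'\le0.982N'$. So at least $N'/125$ indices satisfy $\langle u_i,\phi_i\rangle\ge1/10$.

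Starting from the full set, keep the vectors $u_i$ for those indices, remove the indices, and repeat. After at most $B_0:=1+125\log N$ rounds, we have unit vectors $u_1,\ldots,u_N$ with Bessel bound $B_0$ and
\[
a_i:=\langle u_i,\phi_i\rangle\ge1/10.
\]

We next suppress the part of $u_i$ orthogonal to $\phi_i$. Let $\Pi_k$ be the projection of $\mathcal H$ onto the span of the Hermite polynomials of total degree $k$. For $0<r<1$, let $P_r:=\sum_kr^k\Pi_k$ and $u_{i,r}:=\phi_i\,P_r(\overline{\phi_i}\,u_i)$. Under the isometry $u\mapsto\tilde u:=u\sqrt{\mathsf g}$ onto $L^2(\R^D)$, Mehler's formula says that $P_r$ has kernel
\[
M_r(\omega,\omega')=\bigl(2\pi(1-r^2)\bigr)^{-D/2}\exp\Bigl(-\frac{1-r}{8(1+r)}\|\omega+\omega'\|^2-\frac{1+r}{8(1-r)}\|\omega-\omega'\|^2\Bigr).
\]
Hence, for $c\in\mathbb C^N$,
\[
\sum_ic_i\tilde u_{i,r}(\omega)=\int_{\R^D}M_r(\omega,\omega-h)\sum_ic_ie^{\ii\sqrt{2t}\,h^\top y_i}\,\tilde u_i(\omega-h)\,dh.
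\]
For each $h$, the inner sum has $L^2$ norm at most $\sqrt{B_0}\|c\|$. Minkowski's inequality gives
\begin{equation}\label{eq:mehler}
\Bigl\|\sum_ic_iu_{i,r}\Bigr\|\le\sqrt{B_0}\|c\|\int_{\R^D}\sup_\omega M_r(\omega,\omega-h)\,dh=\sqrt{B_0}\|c\|\Bigl(\frac2{1+r}\Bigr)^D.
\end{equation}

Choose $r_0\in(0,1)$ with $(2/(1+r_0))^2\le e^\beta$. The sequences $(r^k)_{k\ge0}$ with $r_0<r<1$ span a dense subspace of $c_0$. Indeed, an element of $\ell^1$ that annihilates them defines a power series vanishing on an interval, so it is zero. There is therefore a finite sum $\chi(k)=\sum_m\alpha_mr_m^k$, depending only on $\varepsilon$ and $\beta$, with $r_0<r_m<1$, $\chi(0)=1$, and $|\chi(k)|\le\varepsilon/10$ for all $k\ge1$. Define
\[
v_i:=a_i^{-1}\sum_m\alpha_mu_{i,r_m}=\phi_i+a_i^{-1}\phi_i\sum_{k\ge1}\chi(k)\Pi_k(\overline{\phi_i}\,u_i).
\]
The last term is orthogonal to $\phi_i$ and has norm at most $\varepsilon$. By \eqref{eq:mehler}, the family $(v_i)$ has Bessel bound $100(\sum_m|\alpha_m|)^2e^{\beta D}B_0$.
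\end{proof}

The factor $1/\pi$ in the threshold comes from the following estimate.

\begin{lemma}[Decay of exponential sums]
\label{lem:harmonic}
Let $g(u)=\sum_ka_ke^{-s_ku}$ be a finite sum with $a_k\in\mathbb C$ and $s_k\ge1$. Let $A,B\ge0$ and $U>0$. Suppose that $\sum_k|a_k|\le e^A$ and that $|g|\le e^B$ on $[0,U]$. Then, for every $u>U$,
\[
\log|g(u)|\le B-\Bigl(1-\frac{2A}{\pi U}\Bigr)\sqrt{u^2-U^2}.
\]
\end{lemma}

\begin{proof}
Let $\psi(w):=\sqrt{w+\ii U}\sqrt{w-\ii U}$, with principal roots. This function is holomorphic for $\operatorname{Re}w>0$ and continuous up to the boundary. It satisfies $\operatorname{Re}\psi\ge0$, and $\psi(w)-w$ is bounded. Since $|g(u)|\le e^{A-\operatorname{Re}u}$ for $\operatorname{Re}u\ge0$, the function $k(w):=e^wg(\psi(w))$ is bounded on the half-plane.

On the imaginary axis we have $|k|\le e^A$. On $[-\ii U,\ii U]$, which $\psi$ maps into $[0,U]$, we have $|k|\le e^B$. Seen from a real point $w>0$, the rest of the axis has harmonic measure $\frac2\pi\arctan(w/U)\le2w/(\pi U)$. The two-constants theorem~\cite{ran95} gives $\log|k(w)|\le B+2Aw/(\pi U)$. Take $w=\sqrt{u^2-U^2}$.
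\end{proof}

\begin{lemma}[Lower bound for distance matrices]
\label{lem:euclid}
Uniformly over separated sets $Y$ of $n$ points in all dimensions,
\[
\gamma(Y)\ge\frac{1-o(1)}{\sqrt{\log n}}.
\]
\end{lemma}

\begin{proof}
Fix $0<\varepsilon\le1/2$, and put $L:=\log n$, $\delta:=\varepsilon^2/4$, and $D:=\lceil12\varepsilon^{-2}L\rceil$. Throughout, $n$ is large in terms of $\varepsilon$ alone. Suppose first that $Y\subset\R^D$, and let $z$ attain $\gamma(Y)$. We may assume $Q_Y(z)\le1$. The function
\[
(4\pi t)^{D/2}f_z(t)=\int_{\R^D}\Bigl|\sum_jz_je^{\ii\omega^\top y_j}\Bigr|^2e^{-\|\omega\|^2/(4t)}\,d\omega
\]
is nondecreasing in $t$. Thus \eqref{eq:mixture} gives $2\sqrt\pi\ge f_z(t)\int_t^\infty(t/u)^{D/2}u^{-3/2}du$, that is,
\begin{equation}\label{eq:apriori}
f_z(t)\le(D+1)\sqrt{\pi t}\qquad(t>0).
\end{equation}
Put $s:=(L+1)/(2\pi)$ and $t_*:=2s+2\varepsilon L$. We will show that $f_z(t)\ge(1+\varepsilon)^{-4}-o(1)$ uniformly for $t\ge t_*$.

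\emph{Step 1: grouping the coordinates.}
For integers $0\le\ell<\lfloor L\rfloor$, let $I_\ell:=\{i:e^{-\ell-1}<z_i^2\le e^{-\ell}\}$, and let $I_{\lfloor L\rfloor}$ contain the remaining indices. For every $\ell$, we have $|I_\ell|\le e^{\ell+1}$ and $|z_i|\le e^{-\ell/2}$ on $I_\ell$. Set $t_\ell:=(\ell+1)/(2\pi)\le s$. Apply Lemma~\ref{lem:bessel} to each nonempty group at time $t_\ell$, with $\beta=\delta\varepsilon^2/26$, so that $\beta D\le\delta L/2$. We obtain families $(v_i)_{i\in I_\ell}$, each with Bessel bound $n^\delta$, such that $\|v_i\|\le1+\varepsilon$ and
\[
b_{ij}:=\langle v_i,\phi_{t_\ell}(y_j)\rangle\qquad(i\in I_\ell,\ 1\le j\le n)
\]
satisfies $b_{ii}=1$.

\emph{Step 2: the off-diagonal terms.}
Define
\[
g_\ell(u):=\sum_{i\in I_\ell}\sum_{j\ne i}z_iz_jb_{ij}^2\,e^{-u\|y_i-y_j\|^2}.
\]
For every $j$, the Bessel bound gives $\sum_{i\in I_\ell}|b_{ij}|^2\le n^\delta$. Since $\|z\|_1\le\sqrt n$, the absolute values of the coefficients of $g_\ell$ sum to at most $e^A$, where $A:=(L-\ell)/2+\delta L$. For real $u\ge0$,
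\[
g_\ell(u)+\sum_{i\in I_\ell}z_i^2=\Bigl\langle\sum_{i\in I_\ell}z_i\,v_i^{\otimes2}\otimes\phi_u(y_i),\ \sum_{j=1}^nz_j\,\phi_{t_\ell}(y_j)^{\otimes2}\otimes\phi_u(y_j)\Bigr\rangle.
\]
The first vector has squared norm at most $4n^\delta$, and the second has squared norm $f_z(2t_\ell+u)$. Put $U:=(L-\ell)/\pi+\varepsilon L$, so that $2t_\ell+U\le L$. By \eqref{eq:apriori},
\[
|g_\ell(u)|\le1+2n^{\delta/2}\bigl((D+1)\sqrt{\pi L}\bigr)^{1/2}\le n^\delta\qquad(0\le u\le U).
\]
We have $1-2A/(\pi U)=(\varepsilon-2\delta/\pi)L/U\ge\varepsilon-\delta$. If $t\ge t_*$, then $t-2t_\ell\ge U+\varepsilon L$, and Lemma~\ref{lem:harmonic} gives
\begin{equation}\label{eq:offdiag}
|g_\ell(t-2t_\ell)|\le n^{\delta-\varepsilon(\varepsilon-\delta)}\le n^{-\varepsilon^2/2}.
\end{equation}

\emph{Step 3: one test vector for all groups.}
The families $(\phi_{t_\ell}(y_j)\otimes\phi_{s-t_\ell}(y_j))_{j\le n}$ and $(\phi_s(y_j))_{j\le n}$ have the same Gram matrix. Let $W_\ell$ be the orthogonal projection onto the span of the first family, followed by the isometry taking the first family to the second. For $i\in I_\ell$, put $V_i:=W_\ell(v_i\otimes\phi_{s-t_\ell}(y_i))$. Then $\|V_i\|\le1+\varepsilon$, the whole family $(V_i)_{i\le n}$ has Bessel bound $(L+1)n^\delta$, and
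\[
\langle V_i,\phi_s(y_j)\rangle=b_{ij}\,e^{-(s-t_\ell)\|y_i-y_j\|^2}\qquad(i\in I_\ell).
\]
For $t\ge t_*$, define
\[
F:=\sum_iz_i\,V_i^{\otimes2}\otimes\phi_{t-2s}(y_i),\qquad Z:=\sum_jz_j\,\phi_s(y_j)^{\otimes2}\otimes\phi_{t-2s}(y_j).
\]
Then $\|Z\|^2=f_z(t)$, and \eqref{eq:offdiag} gives $\langle F,Z\rangle=1+\sum_\ell g_\ell(t-2t_\ell)=1+o(1)$. By Gershgorin's theorem and separation,
\[
\|F\|^2\le(1+\varepsilon)^4+e^{-(t-2s)}\max_i\sum_j|\langle V_i,V_j\rangle|^2\le(1+\varepsilon)^4+4(L+1)n^{\delta-2\varepsilon}.
\]
Cauchy--Schwarz now yields $f_z(t)\ge(1+\varepsilon)^{-4}-o(1)$, as claimed.

Integrating over $t\ge t_*$ in \eqref{eq:mixture}, we obtain
\[
\gamma(Y)\ge\frac{(1+\varepsilon)^{-4}-o(1)}{\sqrt{\pi t_*}},\qquad\pi t_*=(1+2\pi\varepsilon)L+1.
\]
Lemma~\ref{lem:jl} extends this to every dimension at the cost of a factor $(1-1/n)\sqrt{1-\varepsilon}$. Since $\varepsilon$ was arbitrary, the lemma follows.
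\end{proof}

\begin{lemma}[Sharp universal lower bound]
\label{lem:lower}
Uniformly over collections of $n$ unit vectors in all dimensions,
\[
\lambda_{\min}(H)\ge(1-o(1))\frac{\Delta_\pm}{2\pi\sqrt{\log n}}.
\]
\end{lemma}

\begin{proof}
Assume $\Delta_\pm>0$, fix $0<\varepsilon<1$, and put $\gamma_0:=(1-\varepsilon)\Delta_\pm/\sqrt{\log n}$. The $2n$ points $\pm x_i$ have pairwise distances at least $\Delta_\pm$. Let $M$ be their distance matrix, let $J$ be the all-ones matrix, and put $M':=M-\gamma_0(J-I)$. For $n$ large in terms of $\varepsilon$, Lemma~\ref{lem:euclid} shows that $z^\top M'z\le0$ for all $z$ with zero sum. Schoenberg's theorem~\cite{sch38} states that, for a symmetric matrix with this property and zero diagonal, the entrywise exponential $e^{\circ(-aM')}$ is positive semidefinite for every $a>0$. Hence
\[
e^{\circ(-aM)}=e^{-a\gamma_0}e^{\circ(-aM')}+(1-e^{-a\gamma_0})I\succeq(1-e^{-a\gamma_0})I.
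\]
Testing on vectors that take equal values at $x_i$ and $-x_i$ gives
\[
E\succeq(1-e^{-a\gamma_0})I,\qquad E_{ij}:=e^{-a\|x_i-x_j\|}+e^{-a\|x_i+x_j\|}.
\]
The same bound holds for $E\circ G^{\circ2}$, because $G^{\circ2}$ is positive semidefinite with unit diagonal.

We now compare power series. For $\rho\ge0$, we have $e^{-a\rho}=\frac a{2\sqrt\pi}\int_0^\infty e^{-a^2/(4t)-t\rho^2}t^{-3/2}dt$. Since $\|x_i\mp x_j\|^2=2\mp2G_{ij}$,
\[
\frac1aE\circ G^{\circ2}=\sum_{r\ge0\text{ even}}b_r(a)\,G^{\circ(r+2)},\qquad
b_r(a):=\frac1{\sqrt\pi}\int_0^\infty e^{-a^2/(4t)-2t}\,\frac{(2t)^r}{r!}\,t^{-3/2}dt.
\]
For even $r\ge2$ and all $a$, we have $b_r(a)\le\sqrt{2/\pi}\,\Gamma(r-\frac12)/r!$, and this bound is asymptotic to $2\pi q_{r+2}$ by \eqref{eq:tail}. For each fixed $r\ge0$, we also have $b_r(a)\to0$ as $a\to\infty$. So some $a=a(\varepsilon)$ satisfies $b_r(a)\le2\pi(1+\varepsilon)q_{r+2}$ for every even $r\ge0$. By \eqref{eq:series},
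\[
2\pi(1+\varepsilon)\lambda_{\min}(H)\ge\frac{1-e^{-a\gamma_0}}a\ge\gamma_0\Bigl(1-\frac{a\gamma_0}2\Bigr).
\]
Since $\gamma_0\le\sqrt{2/\log n}\to0$ and $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

For the upper bound, we cancel the feature of one point by a signed combination of averages over spheres around it. This is a finite form of the determinism of L\'evy's Brownian motion in Hilbert space; see~\cite{mck63}. Our radial weights come from smoothly truncating the Kontorovich--Lebedev expansion of the constant function. The proof below is direct.

\begin{lemma}[Radial weights]
\label{lem:profile}
For every large $T$, there is a real signed measure $\nu$ on $[1,\infty)$ with $\nu([1,\infty))=1$ and $\int s\,d|\nu|(s)\le\exp(\pi T/2+3T^{3/4})$ such that $h(t):=\int e^{-ts}d\nu(s)$ satisfies
\[
(1-h(t))^2\le\mathbf 1\{t>T-\sqrt T\}+o(1)\min\{1,t/T\}
\]
uniformly in $t\ge0$ as $T\to\infty$.
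\end{lemma}

\begin{proof}
Put $a:=T^{3/4}$ and
\[
h_0(t):=\operatorname{Re}\frac1{2\pi\ii}\int_{\R-\ii\pi/2}\exp\bigl(\ii T\zeta-\ii t\sinh\zeta-a\zeta^2\bigr)\frac{d\zeta}\zeta.
\]
Since $\ii\sinh(v-\ii\pi/2)=\cosh v$, we have $h_0(t)=\int_\R e^{-t\cosh v}k(v)\,dv$ for a real function $k$ with $|k(v)|\le\exp(\pi T/2+a\pi^2/4-av^2)$.

For $t\ge0$, the factor $e^{-\ii t\sinh\zeta}$ has modulus at most $1$ in the strip $-\pi/2\le\operatorname{Im}\zeta\le0$. We may therefore move the contour to the real axis, indented below $0$. This gives
\[
h_0(t)=\frac12+\frac1{2\pi}\int_\R\sin(Tv-t\sinh v)\,e^{-av^2}\frac{dv}v.
\]
Let $\Phi$ be the standard normal distribution function. If $\sinh v$ is replaced by $v$, the right side becomes $\Phi((T-t)/\sqrt{2a})$. The replacement changes it by at most
\[
\frac t{2\pi}\int_\R\Bigl|\frac{\sinh v}v-1\Bigr|e^{-av^2}dv=O(ta^{-3/2})=O(T^{-1/8})\frac tT.
\]
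In particular, $h_0(0)=\Phi(T/\sqrt{2a})\ge1/2$. Let $\nu$ be the image of $k(v)\,dv/h_0(0)$ under $v\mapsto\cosh v$. It has total mass $1$ and satisfies the moment bound, since $\pi^2/4<3$. Moreover,
\[
h(t)=\Psi(t)+O(T^{-1/8})\frac tT,\qquad\Psi(t):=\frac{\Phi((T-t)/\sqrt{2a})}{\Phi(T/\sqrt{2a})}\in[0,1].
\]
We have $\Psi(0)=1$, and $|\Psi'|\le e^{-T^{1/4}/4}$ on $[0,T-\sqrt T]$. Hence $|1-h(t)|\le o(1)\,t/T$ on that interval. For $T-\sqrt T<t\le2T$, we have $|1-h(t)|\le1+o(1)$. For $t>2T$, the moment bound gives $|h(t)|\le\exp(\pi T/2+3T^{3/4}-2T)=o(1)$.
\end{proof}

\begin{lemma}[Star construction]
\label{lem:upper}
For every large $n$, there is a separated set $Y$ of $n$ points with $\gamma(Y)\le(1+o(1))/\sqrt{\log n}$. For every $0<\Delta\le1$, there are also $n$ unit vectors in $\R^n$ with $\Delta_\pm=\Delta$ and
\[
\lambda_{\min}(H)\le\Bigl(1+\frac{\Delta^2}4+o(1)\Bigr)\frac\Delta{2\pi\sqrt{\log n}},
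\]
where $o(1)$ is uniform in $\Delta$.
\end{lemma}

\begin{proof}
Put $L:=\log n$, $T:=(L-L^{4/5})/\pi$, and $m:=\lfloor(n-2)/2\rfloor$. Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition of the measure in Lemma~\ref{lem:profile}, and write $\|\nu_\pm\|$ for the two masses. Both are positive, since $\nu_-=0$ would force $h(1)\le1/e$. The moment $M:=\int s\,d|\nu|(s)$ satisfies
\begin{equation}\label{eq:noise}
TM^2/m=O\bigl(T\exp(6T^{3/4}-L^{4/5})\bigr)=o(1).
\end{equation}

Index the points by $0,\ldots,n-1$, and set $z_0:=1$. For $1\le i\le m$, draw $s_i$ from $\nu_+/\|\nu_+\|$ and set $z_i:=-\|\nu_+\|/m$. For $m<i\le2m$, draw $s_i$ from $\nu_-/\|\nu_-\|$ and set $z_i:=\|\nu_-\|/m$. All draws are independent. At least one index remains, and for the remaining indices we set $s_i:=1$ and $z_i:=0$. Then $\sum_iz_i=0$ and $\|z\|\ge1$.

Let $e_0,\ldots,e_{n-1}$ be orthonormal. The points $y_0:=0$ and $y_i:=\sqrt{s_i}\,e_i$ are separated, and
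\[
f_z(t)=\Bigl(1+\sum_{i\ge1}z_ie^{-ts_i}\Bigr)^2+\sum_{i\ge1}z_i^2(1-e^{-2ts_i}).
\]
Taking expectations,
\[
\E f_z(t)=(1-h(t))^2+\sum_{i\ge1}z_i^2\bigl(1-(\E e^{-ts_i})^2\bigr)\le(1-h(t))^2+\frac{2M^2}m\min\{1,t\}.
\]
Here we used $1-(\E e^{-ts_i})^2\le2\min\{1,t\}\E s_i$ and $\sum_{i\ge1}z_i^2\E s_i\le M^2/m$. By \eqref{eq:noise} and Lemma~\ref{lem:profile},
\[
\E f_z(t)\le\mathbf 1\{t>T-\sqrt T\}+o(1)\min\{1,t/T\}.
\]
Let $\mu$ be a positive measure on $(0,\infty)$ with $\mu((t,\infty))\le\kappa/\sqrt t$ for all $t>0$. Then $\int\min\{1,t/T\}\,d\mu\le2\kappa/\sqrt T$, so some outcome of the draws satisfies
\begin{equation}\label{eq:star}
\int f_z\,d\mu\le\mu\bigl((T-\sqrt T,\infty)\bigr)+o(1)\,\kappa/\sqrt T.
\end{equation}
For $d\mu=t^{-3/2}dt/(2\sqrt\pi)$, the right side is $(1+o(1))/\sqrt{\pi T}$. With \eqref{eq:mixture}, this proves the first claim.

For the second claim, put $\sigma:=-\log(1-\Delta^2/2)\le\log2$ and define
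\[
x_0:=e_0,\qquad x_i:=e^{-\sigma s_i}e_0+\sqrt{1-e^{-2\sigma s_i}}\;e_i\quad(i\ge1).
\]
These unit vectors have Gram matrix $G=K_\sigma$. Its off-diagonal entries are positive and the largest is $e^{-\sigma}$, so $\Delta_\pm=\Delta$. By \eqref{eq:series}, $z^\top Hz=\int f_z\,d\mu$, where $\mu$ has mass $q_r$ at $r\sigma$. By \eqref{eq:tail}, this measure satisfies the tail condition with $\kappa=O(\sqrt\sigma)$. Thus \eqref{eq:star} and \eqref{eq:tail} give an outcome with
\[
\lambda_{\min}(H)\le z^\top Hz\le\frac{1+o(1)}{2\pi}\sqrt{\frac{2\sigma}{\pi T}}.
\]
Finally, $\pi T\sim\log n$ and $\sqrt{2\sigma}\le\Delta(1+\Delta^2/4)$.
\end{proof}

\section{Dimension versus Sample Size}

The stars above occupy $n$ dimensions. Random projection shows that any dimension much larger than $\log n$ is enough for the same constant. Below that scale, $d$ takes over the role of $\log n$. The lower bound in this range uses a packing argument of the kind found in~\cite{nw91}.

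\begin{lemma}[Dependence on the dimension]
\label{lem:dimension}
If $n\to\infty$ and $d/\log n\to\infty$, then $\sqrt{\log n}\,\Lambda(n,d)\to1/(2\pi)$. Moreover, there are universal constants $c,C>0$ such that, for all $n,d\ge2$,
\[
\frac c{\sqrt{\min\{d,\log n\}}}\le\Lambda(n,d)\le\frac C{\sqrt{\min\{d,\log n\}}}.
\]
\end{lemma}

\begin{proof}
We first show that every separated set $Y\subset\R^{d-1}$ with $2\le|Y|\le n$ satisfies
\begin{equation}\label{eq:lift}
\Lambda(n,d)\le\frac{\gamma(Y)}{2\pi}.
\end{equation}
Adding distant points does not increase $\gamma$, so assume $|Y|=n$. Put $x_i:=(1,\tau y_i)/\|(1,\tau y_i)\|$ and let $\tau\downarrow0$. The angle between $x_i$ and $x_j$ is $\tau\|y_i-y_j\|+O(\tau^2)$. Hence
\[
H_{ij}=\frac12-\frac\tau{2\pi}\|y_i-y_j\|+O(\tau^2),\qquad\Delta_\pm\ge\tau-O(\tau^2).
\]
Testing $H$ on a vector that attains $\gamma(Y)$ proves \eqref{eq:lift}.

Suppose that $n\to\infty$ and $d/\log n\to\infty$. Apply Lemma~\ref{lem:jl} to the set from Lemma~\ref{lem:upper}, with $D=d-1$ and $\varepsilon=\sqrt{12\log n/(d-1)}\to0$. Then \eqref{eq:lift} gives $\limsup\sqrt{\log n}\,\Lambda(n,d)\le1/(2\pi)$. Lemma~\ref{lem:lower} gives the matching lower limit.

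For the general upper bound with $d<35$, use \eqref{eq:lift} with two points at distance $1$. For $d\ge35$, put $N:=\min\{n,\lfloor e^{(d-1)/48}\rfloor\}\ge2$. Lemma~\ref{lem:upper} and Lemma~\ref{lem:jl} with $\varepsilon=1/2$ give a separated set of $N$ points in $\R^{d-1}$ with $\gamma=O(1/\sqrt{\log N})$. If $N$ is too small for Lemma~\ref{lem:upper}, two points again suffice. Since $\log N=\Theta(\min\{d,\log n\})$, the upper bound follows from \eqref{eq:lift}.

For the general lower bound, put $\rho_{ij}:=\min\{\|x_i-x_j\|,\|x_i+x_j\|\}/\Delta_\pm$, which is at least $1$ for $i\ne j$. Then $|G_{ij}|^r\le\exp(-r\Delta_\pm^2\rho_{ij}^2/2)$. Let
\[
r>u:=6\min\{d,\log n\}/\Delta_\pm^2.
\]
If $\log n\le d$, each off-diagonal absolute row sum of $G^{\circ r}$ is at most $n^{-2}\le1/4$. Suppose instead that $d<\log n$. The open balls of radius $\Delta_\pm/2$ around the points $\pm x_j$ are disjoint. So, for each $i$ and each integer $k\ge1$, at most $(2k+3)^d\le5^{kd}$ indices $j$ have $\rho_{ij}<k+1$. The row sum is then at most $\sum_{k\ge1}5^{kd}e^{-3dk^2}\le1/3$. In both cases $G^{\circ r}\succeq\frac23I$. Since $u\ge1$, equations \eqref{eq:series} and \eqref{eq:tail} give $\lambda_{\min}(H)\ge\frac23\sum_{r>u}q_r=\Omega(u^{-1/2})$.
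\end{proof}

Theorem~\ref{thm:main} does not identify the exact constant when $d=O(\log n)$. For a prescribed separation $\Delta\le1$ that does not tend to zero, it leaves a factor of at most $1+\Delta^2/4$. Our proof also gives no rate for the $o(1)$ term in part~(a), so it does not replace the explicit bound of~\cite{son26} at a given small $n$.

\end{document}
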